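# A Tight Clock–Location Trade-off for Finite-Horizon Traffic Models of Nondegenerate LTI Event-triggered Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scheduling event-triggered control loops on a shared network requires a model of their transmission instants. Kolarijani and Mazo obtain such a model, a one-clock timed automaton, by gridding the $n-1$ angles of an $n$-dimensional state. We determine how far its number of locations can be reduced. We allow any timed automaton that takes one edge per transmission, contains all the true traffic, and is accurate to within $\epsilon$ over the first $N$ transmissions. For a loop with bounded inter-event times that satisfies a local nondegeneracy condition, and for $c<n\le N$, the least number of locations with $c$ clocks has exact order $\epsilon^{-\kappa}$ as $\epsilon\to0$, where $\kappa=\min\{n-c,\lfloor (N+1-c)/2\rfloor\}$. Accuracy in every window of $n$ transmissions requires at least order $\epsilon^{-(n-c)}$ locations. Nondegeneracy holds for almost every monotone loop, a class that contains every stabilizing feedback at small enough thresholds. For nondegenerate monotone loops, the original conic abstraction is therefore order-optimal among one-clock automata that are accurate in every such window.

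## I. Introduction

In event-triggered control (ETC), a sensor transmits only when its last sample has become too inaccurate [1]. The resulting traffic is aperiodic, so a scheduler needs a description of the transmission sequences that can occur. For linear time invariant (LTI) plants, Kolarijani and Mazo [2] provided one in the form of a timed safety automaton. It has one clock, and its locations are the cones of the isotropic covering of [3]. With $\bar m$ subdivisions per angle, there are of the order of $\bar m^{n-1}$ locations.

Later work sought to remove this dependence on $n$. For periodic ETC, Gleizer and Mazo [4] group states by their next inter-event time, which gives a model whose size does not depend explicitly on the dimension. Longer sequences are handled by $l$-complete models [5], whose size bound is exponential in the sequence length [6]. These are upper bounds for particular constructions.

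The closest lower bound that we know is due to Delimpaltadakis and Gleizer [7], who apply rate-distortion theory to finite abstractions of general dynamical systems. They compare a state trajectory with all the abstract trajectories leaving its initial cell, so an accurate cell must determine the trajectory. A timed automaton is not subject to this restriction. It only has to reproduce timing, a location may have many different futures, and clocks store real numbers.

In the present paper we consider all automata whose edges are transmissions. The precision in [2] concerns a single inter-event time. We ask instead that the model contain every true transmission sequence and that its first $N$ instants always be $\epsilon$-close to those of a true sequence. This limits the spurious sequences against which a scheduler must guard. For loops with bounded inter-event times, we prove the following.

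1. For a nondegenerate loop and $c<n\le N$, the optimal number of locations has exponent $\min\{n-c,\lfloor (N+1-c)/2\rfloor\}$ in $1/\epsilon$. With one clock, it rises from $\lfloor n/2\rfloor$ at $N=n$ to $n-1$ at $N=2n-2$. From that horizon on, each additional clock, up to $n$ clocks, saves exactly one power.
2. If a nondegenerate loop must be modeled accurately in every window of $n$ transmissions, the exponent is at least $n-c$. In particular, no partition of the state space, convex or not, gives a quotient with exponent below $n-1$.
3. Almost every monotone loop is nondegenerate.

The lower bound adapts the rectangle method of communication complexity [8]. Two runs that share a location and the reset instants of their clocks can exchange futures. We bound the resulting rectangles by Hörmander's $L^2$ argument [9], under a bordered-Hessian condition modeled on the rotational curvature of Phong and Stein [10]. The idea that inter-event times serve as coordinates for the state appears in [11]. The upper bounds combine nondeterministic guessing with a cell decomposition of the set of transmission sequences.

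Section II states the problem. Section III derives the bounds, and Section IV collects the main results. Section V treats the example of [2], and Section VI concludes. The longer proofs are in the Appendix.

## II. Preliminaries and Problem Setup

### A. Mathematical Preliminaries

We write $|x|$ for the Euclidean norm, $|U|$ for the Lebesgue measure of a set, and $\mathbb S$ for the unit sphere of $\mathbb R^n$. Distances between sequences of instants are taken in the maximum norm. Constants $C$, and those implied by $O,\Omega,\Theta$, may depend on the loop, $N$ and $c$. They never depend on $\epsilon$ or on the automaton.

**Definition 1** (Timed Safety Automaton [12]). A *timed safety automaton* (TSA) has finitely many locations, some of them initial, finitely many edges, and $c\ge1$ clocks. Each location has an invariant. Each edge has a guard and a set of clocks to reset. Guards and invariants are conjunctions of bounds on clocks and on differences of clocks.

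A run starts at time $t_0=0$ in an initial location, with all clocks at zero. A *trace* is the sequence $t_1\le t_2\le\cdots$ of instants at which an infinite run takes its edges. As in [2], every edge represents a transmission. Our lower bounds allow real constants in the constraints, and Lemmas 1 and 2 need only rational ones.

A set is *definable* if it can be described by a first-order formula involving real polynomials and analytic functions restricted to compact boxes. We use three standard facts [13], [14].

- **(D1)** Definable maps and closures do not increase dimension. The frontier $\overline X\setminus X$ of a nonempty definable set $X$ has smaller dimension than $X$.
- **(D2)** A definable subset of $\mathbb R^N$ is a finite union of cells. A cell of dimension $d$ has $d$ *free* coordinates. On the cell, every other coordinate is a definable function of the free coordinates that precede it.
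- **(D3)** Consider a definable family of subsets of a fixed bounded set, each of dimension at most $d$. There is a $C$ such that, for $\epsilon\le1$, every member is covered by $C\epsilon^{-d}$ open cubes of side $\epsilon$.

We also use an elementary fact. Let $P$ be square, and let $Q,Q'$ have equal size and full row rank. Then

$$
\begin{bmatrix}P&Q^T\\ Q'&0\end{bmatrix}\text{ is nonsingular}\iff \zeta^TP\zeta'\text{ is a nondegenerate pairing on }\ker Q\times\ker Q'. \tag{1}
$$

### B. LTI Event-Triggered Control System

A *loop* is a tuple $(A,B,K,\alpha)$ with $A\in\mathbb R^{n\times n}$, $n\ge2$, $A_c=A+BK$ Hurwitz and $0<\alpha<1$. Between transmissions,
$$\dot\xi(t)=A\xi(t)+BK\xi(t_k).$$
A sample $x$ thus evolves into $\Lambda(\sigma)x$ after time $\sigma$, where $\Lambda(\sigma)=I+\int_0^\sigma e^{Ar}dr\,A_c$. The inter-event time is

$$
\tau(x)=\min\{\sigma>0:\ |x-\Lambda(\sigma)x|^2\ge\alpha|\Lambda(\sigma)x|^2\}. \tag{2}
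$$

As in [2], **we assume throughout that $\tau$ is bounded above**. It is bounded away from zero by the continuity of $\Lambda$, and it is invariant under scaling of $x$. For $x\in\mathbb S$, define

$$
f(x)=\frac{\Lambda(\tau(x))x}{|\Lambda(\tau(x))x|},\qquad t_k(x)=\sum_{j=0}^{k-1}\tau(f^j(x)),\qquad G_N(x)=(t_1(x),\dots,t_N(x)).
$$

The *traffic set* $\mathcal T_N=G_N(\mathbb S)$ is definable and has dimension at most $n-1$.

**Definition 2** (Monotone Loop). Let $R_x(\sigma)=|x-\Lambda(\sigma)x|/|\Lambda(\sigma)x|$. The loop is *monotone* if $R_x'>0$ on $[0,\tau(x)]$ for every $x\in\mathbb S$.

Since $R_x'(0)=|A_cx|>0$, every $(A,B,K)$ with $A_c$ Hurwitz gives a monotone loop for all small enough $\alpha$, uniformly on compact sets of such triples. For a monotone loop, $\tau$ and $f$ are analytic on $\mathbb S$ by the implicit function theorem. A related transversality condition appears in [15, Prop. 4].

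### C. Problem Statement

For a sequence $t$, denote its $j$-th window of length $N$ by
$$w_j^N(t)=(t_{j+1}-t_j,\dots,t_{j+N}-t_j).$$
Every such window of a true sequence $(t_k(x))_k$ belongs to $\mathcal T_N$.

**Definition 3** (Faithful Model). A TSA is *sound* if $(t_k(x))_{k\ge1}$ is a trace for every $x\in\mathbb S$. A sound TSA is

- *$(\epsilon,N)$-faithful* if $\operatorname{dist}(w_0^N(t),\mathcal T_N)\le\epsilon$ for every trace $t$;
- *uniformly $(\epsilon,N)$-faithful* if $\operatorname{dist}(w_j^N(t),\mathcal T_N)\le\epsilon$ for every trace $t$ and every $j\ge0$.

The least numbers of locations of such automata with $c$ clocks are denoted by $q_c(\epsilon,N)$ and $q_c^{\rm u}(\epsilon,N)$, respectively.

The model of [2] is the *quotient automaton* of a finite partition of the nonzero states. Its locations are the regions, and all are initial. It has an edge $\mathcal R\to\mathcal R'$ when some sample in $\mathcal R$ is followed by one in $\mathcal R'$. That edge resets the only clock and requires its value to lie in $[\inf_{\mathcal R}\tau,\sup_{\mathcal R}\tau]$. A tail of a trace, shifted to start at time zero, is again a trace. Hence the two notions of faithfulness coincide for quotient automata.

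**Problem 1.** Determine the growth of $q_c(\epsilon,N)$ and $q_c^{\rm u}(\epsilon,N)$ as $\epsilon\to0$.

## III. Derivation of the Bounds

### A. Upper Bounds

In the first two constructions, clock $0$ is never reset and each other clock is reset at most once. A guard can then read the current instant. Through a clock difference, it can also read any earlier instant at which a clock was reset. After $N$ edges, the automaton enters a location with an unconstrained self-loop.

**Lemma 1.** *If $c<N$, then $q_c(\epsilon,N)=O(\epsilon^{-k})$ with $k=\lfloor(N+1-c)/2\rfloor$.*

*Proof.* Divide the relevant bounded range of times into $O(1/\epsilon)$ intervals of length at most $\epsilon$. Their products form a grid of cubes in $\mathbb R^N$. The location counts the events.

At event $i\le c-1$, reset clock $i$. At events $c,\dots,c+k-1$, test which interval contains the current instant, and append that interval to a record kept in the location.

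At event $c+k\le N$, provide one edge for each grid cube that meets $\mathcal T_N$ and agrees with the record. Its guard checks that $t_1,\dots,t_{c-1}$ and $t_{c+k}$ lie in the intervals of this cube. Its target location records only the cube's intervals for the remaining $N-c-k\le k$ instants, and the later edges check these.

There are $O(\epsilon^{-k})$ locations. The accepted prefixes are exactly the nondecreasing sequences in grid cubes that meet $\mathcal T_N$. ∎

**Lemma 2.** *For all $c,N\ge1$, $q_c(\epsilon,N)=O(\epsilon^{-\max\{n-c,0\}})$.*

*Proof.* See Appendix.

Neither lemma requires $\tau$ to be continuous. The next one concerns the construction of [2], with exact intervals and transitions.

**Lemma 3.** *For a monotone loop, the quotient automaton of the isotropic covering with $\bar m$ equal subdivisions per angle is uniformly $(C/\bar m,N)$-faithful. Hence $q_1^{\rm u}(\epsilon,N)=O(\epsilon^{-(n-1)})$.*

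*Proof.* The cones cut $\mathbb S$ into sets of diameter $O(1/\bar m)$. For a run through $\mathcal R_0,\mathcal R_1,\dots$, choose unit vectors $x_k\in\mathcal R_k$ with $f(x_k)\in\mathcal R_{k+1}$. Then $|x_{k+1}-f(x_k)|=O(1/\bar m)$. Since $f$ is Lipschitz, $|x_k-f^k(x_0)|=O(1/\bar m)$ for $k\le N$. Since $\tau$ is Lipschitz, $t_{k+1}-t_k=\tau(f^k(x_0))+O(1/\bar m)$ for $k<N$. ∎

### B. Lower Bound

Suppose that $t_1,\dots,t_{2n-2}$ are analytic near $x\in\mathbb S$, and recall that $t_0\equiv0$. For a nonempty $I\subseteq\{0,\dots,2n-2\}$, let

$$
Z_I=\{\zeta\in T_x\mathbb S:\ dt_i\,\zeta=dt_j\,\zeta\ \text{ for all }i,j\in I\}.
$$

These are the perturbations of $x$ that preserve, to first order, the relative timing of the events in $I$.

**Definition 4** (Nondegenerate Loop). Such a point $x$ is *nondegenerate* if the following two conditions hold.

- **(N1)** $Z_I=\{0\}$ whenever $I$ has $n$ elements.
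- **(N2)** Using (N1), write $dt_n=\sum_{k=1}^{n-1}\omega_k\,dt_k$ at $x$. Let $H$ be the Hessian of $t_n-\sum_k\omega_kt_k$ at its critical point $x$. Then $H$ is a nondegenerate pairing on $Z_I\times Z_{I'}$ whenever $2\le \#I=\#I'<n$.

A loop is *nondegenerate* if it has at least one nondegenerate point.

Condition (N1) implies $\dim Z_I=n-\#I$ for $\#I\le n$. By (1), nondegeneracy means that finitely many determinants are nonzero, so it persists near $x$.

After edge $a$ of a run, the *reset pattern* assigns to each clock the index in $\{0,\dots,a\}$ of its last reset. A clock that has not been reset has index $0$.

**Lemma 4** (Splicing). *Suppose that two runs, with traces $t$ and $t'$, have the same location and the same reset pattern after edge $a$. Suppose also that $t_j=t_j'+\theta$ for every index $j$ in the pattern, and that $t'_{a+1}+\theta\ge t_a$. Then $(t_1,\dots,t_a,t'_{a+1}+\theta,t'_{a+2}+\theta,\dots)$ is a trace.*

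*Proof.* Follow the first run through edge $a$ and wait until time $t'_{a+1}+\theta$. The clocks now have the values that they have in the second run just before edge $a+1$. The invariant is convex and holds at both ends of the delay, so it holds throughout. Continue as in the second run. ∎

The next lemma turns closeness to the traffic set into approximate equations. Its proof must exclude the possibility that a distant initial state explains a spliced trace.

**Lemma 5** (Local Equations). *Let the loop be nondegenerate, let $n\le N\le2n-2$, and put $\nu=N+1-n$. There are a nondegenerate point $x^*$, a neighborhood $W\subseteq\{0<t_1<\dots<t_N\}$ of $y^*=G_N(x^*)$, and an analytic Lipschitz map $F=(F_0,\dots,F_{\nu-1}):W\to\mathbb R^\nu$ with the following properties.*

*(a) $dF(y^*)$ has rank $\nu$, and its kernel is the range of $dG_N(x^*)$.*

*(b) $d^2F_0(y^*)(dG_N\zeta,dG_N\zeta')=-H(\zeta,\zeta')$ for all $\zeta,\zeta'\in T_{x^*}\mathbb S$.*

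*(c) For small $\epsilon$, $|F(t)|\le C\epsilon$ whenever $t\in W$ and*
$$
\operatorname{dist}(w_j^n(t),\mathcal T_n)\le2\epsilon,\qquad j=0,\dots,N-n. \tag{3}
$$

*Proof.* Let $\mathcal O$ be a small definable open set of nondegenerate points, and let $0\le j<\nu$. By (N1) for $I=\{j,\dots,j+n-1\}$, the first $n-1$ components of $w_j^n\circ G_N$ are coordinates on $\mathcal O$. Thus $M_j=w_j^n(G_N(\mathcal O))\subseteq\mathcal T_n$ is the graph of an analytic function $g_j$ on an open subset of $\mathbb R^{n-1}$.

The set $M_j\cap\overline{\mathcal T_n\setminus M_j}$ lies in the frontier of $\mathcal T_n\setminus M_j$. By (D1), its dimension is less than $n-1$. Choose $x^*\in\mathcal O$ outside the preimages of these finitely many sets. Then $\mathcal T_n$ coincides with $M_j$ near $w_j^n(y^*)$, for every $j$. Put
$$
F_j(t)=t_{j+n}-t_j-g_j(t_{j+1}-t_j,\dots,t_{j+n-1}-t_j).
$$

Since $g_j$ is locally Lipschitz, (c) holds when $W$ is small. We have $\partial F_j/\partial t_{j+n}=1$, and $F_j$ involves no later instant, so $dF$ has rank $\nu$. Moreover, $F\circ G_N=0$ near $x^*$ and $dG_N$ has rank $n-1=N-\nu$. This gives (a).

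Finally, the gradient of $F_0$ at $y^*$ is $(-\omega_1,\dots,-\omega_{n-1},1,0,\dots,0)$. Differentiating $F_0\circ G_N=0$ twice gives (b). ∎

**Lemma 6** (Rectangles). *Let $F(h,u,v)\in\mathbb R^\nu$ be smooth, with $u,v\in\mathbb R^\kappa$ and first component $F_0$. Suppose that*
$$
\begin{bmatrix}\partial_u\partial_vF_0&(\partial_uF)^T\\ \partial_vF&0\end{bmatrix} \tag{4}
$$
*is nonsingular at a point. Then that point has a product neighborhood $\mathcal H\times\mathcal U\times\mathcal V$, and there is a constant $C$, with the following property. If $h\in\mathcal H$, $\eta>0$, and $|F(h,\cdot,\cdot)|\le\eta$ on a product of open sets $U\times V\subseteq\mathcal U\times\mathcal V$, then $|U||V|\le C\eta^{\kappa+\nu}$.*

*Proof.* See Appendix.

**Theorem 1** (Location Lower Bound). *Let the loop be nondegenerate. Let $\kappa$ be an integer with $1\le\kappa\le n-c$, and suppose that $N=c+2\kappa-1\ge n$. Every sound TSA with $c$ clocks whose traces all satisfy (3) has $\Omega(\epsilon^{-\kappa})$ locations.*

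*Proof.* Since $N\le2n-2$, Lemma 5 applies. We cut the runs after edge $a=c+\kappa-1=N-\kappa$.

*First: separate the stored, past and future instants.* Let $J\subseteq\{0,\dots,a\}$ have $c$ elements, and let $j_0=\min J$. The differences $t_k-t_{j_0}$, for $k\in\{0,\dots,N\}\setminus\{j_0\}$, are linear coordinates on $\mathbb R^N$. Group them into

- $h\in\mathbb R^{c-1}$, for $k\in J\setminus\{j_0\}$;
- $u\in\mathbb R^\kappa$, for $k\le a$ with $k\notin J$;
- $v\in\mathbb R^\kappa$, for $k>a$.

Put $I=J\cup\{a+1,\dots,N\}$ and $I'=\{0,\dots,a\}$. Both have $c+\kappa$ elements, and $2\le c+\kappa\le n$. By Lemma 5(a), $dG_N$ identifies $Z_I$ with $\ker\partial_uF$ and $Z_{I'}$ with $\ker\partial_vF$. These kernels have dimension $n-c-\kappa=\kappa-\nu$, so $\partial_uF$ and $\partial_vF$ have full row rank.

Either the kernels are trivial, or Lemma 5(b) and (N2) show that $\partial_u\partial_vF_0$ pairs them nondegenerately. By (1), the matrix (4) is nonsingular at $y^*$. Lemma 6 therefore provides a product neighborhood of $y^*$ inside $W$.

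By (N1), $h\circ G_N$ has rank $c-1$ at $x^*$. Complete $h$ to local coordinates $(h,p)$ on $\mathbb S$, where $p$ consists of $n-c$ components of $(u,v)$.

Now fix a small compact neighborhood $\mathcal O$ of $x^*$ that works for all the finitely many sets $J$. That is, $(h,p)$ are coordinates on $\mathcal O$, and $G_N(\mathcal O)$ lies in the interior of the product neighborhood. None of these choices depends on the automaton.

*Second: fix the information held by the clocks.* For a location $\ell$ and a reset pattern $\rho$, let $E_{\ell,\rho}$ be the set of $x\in\mathcal O$ for which some run with trace $(t_k(x))_k$ has location $\ell$ and pattern $\rho$ after edge $a$. By König's lemma, $E_{\ell,\rho}$ is the intersection of the corresponding sets for finite runs, so it is Borel.

By soundness, these sets cover $\mathcal O$. There are at most $(a+1)^c$ patterns, so for one pattern $\rho$ the union $\bigcup_\ell E_{\ell,\rho}$ has measure at least $1/C$. Choose $J$ to contain the indices in $\rho$. By Fubini's theorem, there is a value $h_0$ such that the sets
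$$
E_\ell=\{x\in E_{\ell,\rho}:\ h(x)=h_0\}
$$
have a union of $(n-c)$-dimensional measure at least $1/C$ in the coordinates $p$.

*Third: count the rectangles.* Let $x,x'\in E_\ell$. The point $(h_0,u(x),v(x'))$ lies in $W$, so it is an increasing sequence. Since $h(x)=h(x')$, Lemma 4 applies with $\theta=t_{j_0}(x)-t_{j_0}(x')$, and this point begins a trace. By Lemma 5(c),
$$|F(h_0,u(x),v(x'))|\le C\epsilon.$$

Let $U_\ell$ and $V_\ell$ be the open $\epsilon$-neighborhoods of $u(E_\ell)$ and $v(E_\ell)$. As $F$ is Lipschitz, $|F(h_0,\cdot,\cdot)|\le C\epsilon$ on $U_\ell\times V_\ell$. For small $\epsilon$, Lemma 6 gives $|U_\ell||V_\ell|\le C\epsilon^{\kappa+\nu}$.

On the other hand, take any value of $p$ attained on $\bigcup_\ell E_\ell$. Above it, the set $\bigcup_\ell U_\ell\times V_\ell$ contains an $\epsilon$-ball in the remaining $2\kappa-(n-c)=\nu$ coordinates. If the automaton has $q$ locations, then
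$$
\epsilon^\nu/C\le\sum_\ell|U_\ell||V_\ell|\le qC\epsilon^{\kappa+\nu},
$$
which proves the claim. ∎

### C. Genericity

**Theorem 2** (Generic Nondegeneracy). *Fix $n\ge2$ and the number of inputs. The monotone loops form a nonempty connected open set of tuples $(A,B,K,\alpha)$. All of them are nondegenerate outside a relatively closed subset of Lebesgue measure zero.*

*Proof.* See Appendix.

## IV. Main Results

### A. Accuracy over a Finite Horizon

**Theorem 3.** *Consider a nondegenerate loop with bounded inter-event times, and fix $1\le c<n\le N$. As $\epsilon\to0$,*
$$
q_c(\epsilon,N)=\Theta(\epsilon^{-\kappa}),\qquad \kappa=\min\Big\{n-c,\ \Big\lfloor\frac{N+1-c}{2}\Big\rfloor\Big\}.
$$
*For $c\ge n$, $q_c(\epsilon,N)=O(1)$. In particular, these conclusions hold for almost every monotone loop.*

*Proof.* The upper bounds are Lemmas 1 and 2. For the lower bound, note that $\kappa\ge1$. We reduce to the case $N=c+2\kappa-1$.

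If $\kappa=n-c$, shorten the horizon to $2n-c-1$, which lies between $n$ and $N$. If $\kappa<n-c$ and $N+1-c$ is odd, add an unused clock; the inequality $\kappa\le n-c$ remains true for the new $c$. In the remaining case, the equality already holds.

An $(\epsilon,N)$-faithful automaton satisfies (3), so Theorem 1 applies. The last assertion follows from Theorem 2. ∎

### B. Accuracy in Every Window

**Theorem 4.** *Consider a nondegenerate loop with bounded inter-event times, and fix $1\le c<n\le N$. Then*
$$
q_c^{\rm u}(\epsilon,N)=\Omega(\epsilon^{-(n-c)}).
$$
*Every $(\epsilon,N)$-faithful quotient automaton has $\Omega(\epsilon^{-(n-1)})$ regions, whatever their shapes. If the loop is also monotone, then $q_1^{\rm u}(\epsilon,N)=\Theta(\epsilon^{-(n-1)})$, and the isotropic covering attains this order.*

*Proof.* A uniformly $(\epsilon,N)$-faithful automaton satisfies the inequality in (3) for every $j\ge0$. Apply Theorem 1 with $\kappa=n-c$ and horizon $2n-c-1$. A faithful quotient automaton has one clock and is uniformly faithful. The upper bound is Lemma 3. ∎

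**Remark 1.** The window length $n$ in Theorem 4 cannot be reduced. Grid the inter-event times with step $\epsilon/N$ and, as in an $l$-complete model [5], let the location record the intervals of the last $N-1$ of them. Allow the next interval if some true window visits the recorded intervals followed by that one. This gives $q_1^{\rm u}(\epsilon,N)=O(\epsilon^{-(N-1)})$, which is $o(\epsilon^{-(n-1)})$ for $N<n$.

**Remark 2.** For $N=n\ge3$, the two theorems separate general one-clock automata from quotients. For a nondegenerate monotone loop, their optimal exponents are $\lfloor n/2\rfloor$ and $n-1$, respectively.

**Remark 3.** The lower bounds also hold for the number of edges, since every location counted in Theorem 1 is the target of an edge. Lemmas 1 and 2 bound locations only, and the automata they construct may have many more edges.

## V. Numerical Example

We verify the hypotheses for the example used in [2]:
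$$
A=\begin{bmatrix}0&1\\-2&3\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad K=\begin{bmatrix}1&-4\end{bmatrix},\quad\alpha=0.05.
$$
With $b=e^\sigma-1$, direct computation gives
$$
\Lambda(\sigma)-I=\begin{bmatrix}-b^2/2&b-b^2\\-b-b^2&-b-2b^2\end{bmatrix}. \tag{5}
$$

*Boundedness.* At $b=1$, the matrix (5) has determinant $3/2$ and Frobenius norm below $3.65$. Its smallest singular value therefore exceeds $0.41$. Hence $R_x(\ln2)\ge0.41/1.41>\sqrt\alpha$, and $\tau<\ln2$.

*Monotonicity.* Put $z=(\Lambda(\sigma)-I)x$. Then $z'=e^{A\sigma}(\int_0^\sigma e^{Ar}dr)^{-1}z$. Evaluating at the eigenvalues $1$ and $2$ of $A$ shows that $z'$ is a positive multiple of $(I+bA/2)z$. We have $b\le1$, $z^TAz\ge-0.1|z|^2$ and $\|A\|<4$. The cosine of the angle between $z$ and $z'$ is thus at least $0.95/3$. On $(0,\tau(x)]$,
$$
(\ln R_x)'\ge\frac{|z'|}{|z|}\Big(\frac{0.95}{3}-\sqrt\alpha\Big)>0.
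$$

*Nondegeneracy.* Condition (N2) is vacuous for $n=2$. By analyticity, it suffices to show that none of $t_1$, $t_2-t_1$ and $t_2$ is constant on the circle.

Equality in (2) is equivalent to $|((1-\alpha)\Lambda(\sigma)-I)x|^2=\alpha|x|^2$. The off-diagonal entries of (5) have different moduli, so $(1-\alpha)\Lambda(\sigma)-I$ is not a multiple of an orthogonal matrix. Each level set of $\tau$ is therefore contained in two lines.

If one of the three functions were constant, a fixed level set of $\tau$ would meet the short arc from $x$ to $f(x)$ for every $x$. For $t_2$, this uses the intermediate value theorem. These arcs have angle at most $\arcsin\sqrt\alpha<13^\circ$, while some $x$ is at least $45^\circ$ from both lines. This is a contradiction.

For each fixed $N\ge2$, the optimal one-clock model of this loop thus has $\Theta(1/\epsilon)$ locations, under either notion of faithfulness. With two clocks, a bounded number of locations suffices for $(\epsilon,N)$-faithfulness.

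## VI. Conclusion

We have determined the optimal order of the number of locations in a traffic model of a nondegenerate LTI event-triggered loop, for every number of clocks and every fixed horizon $N\ge n$. For almost every monotone loop, the exponent $n-1$ of [2] cannot be improved by a one-clock automaton that is accurate in every window of $n$ transmissions.

Several questions remain open. We have no matching lower bound for $N<n$, and no matching upper bound in Theorem 4 for $c\ge2$. Genericity is proved only among monotone loops, so for other loops Definition 4 has to be checked at one state. Automata with silent edges, and models that contain the true traffic only approximately, are not covered.

## Appendix

**Proof of Lemma 2.** Put $d=\max\{n-c,0\}$. Let $T\subseteq\{0<t_1<\dots<t_N\}$ be compact and definable, with $\dim T\le n-1$. We construct a $c$-clock TSA with $O(\epsilon^{-d})$ locations whose accepted prefixes of length $N$ include an open neighborhood of $T$ and lie within $\epsilon$ of $T$. The lemma is the case $T=\overline{\mathcal T_N}$. We use induction on $\dim T$, the empty set being trivial.

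*First: remove the frontiers.* Decompose $T$ into cells, independently of $\epsilon$. Let $T'\subseteq T$ be the closure of the union of their frontiers. By (D1) and induction, a suitable automaton accepts an open set $W'\supseteq T'$. For each cell $X$, the remainder $X_0=X\setminus W'=\overline X\setminus W'$ is compact. It suffices to treat each $X_0$ and take the disjoint union of the automata.

*Second: split $X_0$ into sets with small fibers.* Let $r=\min\{c-1,\dim X\}$, and let $j_1<\dots<j_r$ index the first $r$ free coordinates of $X$. Put $h(t)=(t_{j_1},\dots,t_{j_r})$, and read $j_r$ as $0$ if $r=0$. The fibers of $h$ on $X$ have dimension at most $d$. By (D3), each is covered by $\bar q=O(\epsilon^{-d})$ open cubes of side $\epsilon/2$.

Since $X_0$ is compact, cubes that cover one of its fibers also cover all nearby fibers. By the Lebesgue number lemma, there is a grid of closed boxes in $\mathbb R^r$ so fine that the part of $X_0$ above each box is covered by $\bar q$ cubes. Number these cubes for each box.

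Color the boxes by the parities of their grid indices, so that distinct boxes of one color are disjoint. For each color and each $i\le\bar q$, collect the points of $X_0$ that lie above a box of that color and in the closure of that box's $i$-th cube. This gives $2^r\bar q$ compact sets $S$ covering $X_0$, each satisfying
$$
y,y'\in S,\quad h(y)=h(y')\quad\Longrightarrow\quad\|y-y'\|_\infty\le\epsilon/2. \tag{6}
$$

*Third: accept each $S$ with $N+1$ locations.* Use a chain of locations $0,\dots,N$, and reset clock $i$ only at event $j_i$. At event $k$, a guard can read the vector $P_k(t)$ formed by $t_k$ and those $t_{j_i}$ with $j_i<k$. Cover $P_k(S)$ by finitely many open rational boxes of side at most $\eta$, each meeting $P_k(S)$. Use them as guards of parallel edges from $k-1$ to $k$. The chain accepts an open neighborhood of $S$.

Suppose that, for arbitrarily small $\eta$, it accepts a point at distance more than $\epsilon$ from $S$. A limit point $t$ then has $\operatorname{dist}(t,S)\ge\epsilon$, and for each $k$ there is a $y^k\in S$ with $P_k(t)=P_k(y^k)$. In particular, $h(t)=h(y^N)$. There are three cases.

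- If $k\le j_r$ is free, then $k$ is one of the $j_i$, so $t_k=y_k^N$.
- If $k\le j_r$ is not free, then $y^k$ and $y^N$ agree on the free coordinates preceding $k$. By (D2), $t_k=y^k_k=y_k^N$.
- If $k>j_r$, then $h(y^k)=h(y^N)$. By (6), $|t_k-y_k^N|\le\epsilon/2$.

Thus $\operatorname{dist}(t,S)\le\epsilon/2$, a contradiction. A small enough $\eta$ therefore works, and it does not affect the number of locations. ∎

**Proof of Lemma 6.** We add multipliers to the phase and apply the argument of [9]. Put $k=\kappa+\nu$, $y=(u,\lambda)$ and $z=(v,\mu)$, where $\lambda,\mu\in\mathbb R^\nu$. Define
$$
\Psi_h(y,z)=F_0(h,u,v)+(\lambda+\mu)^TF(h,u,v).
$$
At the given point, with $\lambda=\mu=0$, the mixed Hessian $\partial_y\partial_z\Psi_h$ is the nonsingular matrix (4).

Restrict $h,y,z$ to small convex neighborhoods. The function $\psi(z)=\Psi_h(y,z)-\Psi_h(y',z)$ then satisfies $|\nabla\psi|\ge|y-y'|/C$. Its derivatives up to order $k+2$ are at most $C|y-y'|$. Both bounds are uniform in $h$.

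Let $\chi\ge0$ be a smooth cutoff supported in the $z$-neighborhood and equal to $1$ on a smaller one. Integrating by parts $k+1$ times, and using the trivial bound when $|y-y'|\le\eta$, gives
$$
\Big|\int e^{i\psi(z)/\eta}\chi(z)\,dz\Big|\le C\big(1+|y-y'|/\eta\big)^{-k-1}. \tag{7}
$$

Choose $\mathcal U$, $\mathcal V$ and a ball $\mathcal B\subset\mathbb R^\nu$ about $0$, of radius at most $1/10$, so that $\mathcal U\times\mathcal B$ lies in the $y$-neighborhood and $\chi=1$ on $\mathcal V\times\mathcal B$. Put $Y=U\times\mathcal B$ and $Z=V\times\mathcal B$. On $Y\times Z$ we have $|\Psi_h|\le1.2\eta$, so $\cos(\Psi_h/\eta)\ge1/3$. Expanding the square below and using (7),
$$
\frac{|Y|^2|Z|}{9}\le\int\chi(z)\Big|\int_Ye^{i\Psi_h(y,z)/\eta}dy\Big|^2dz\le C|Y|\eta^k.
$$
Since $|\mathcal B|$ is a fixed positive number, $|U||V|\le C\eta^{\kappa+\nu}$. ∎

**Proof of Theorem 2.** The proof has four steps.

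*First: reduce to one example.* We have $R_x(\sigma)=\sigma|\int_0^1e^{A\sigma r}dr\,A_cx|/|\Lambda(\sigma)x|$. For a monotone loop, this is analytic in all its arguments near $0\le\sigma\le\tau(x)$. By compactness of $\mathbb S$ and the implicit function theorem, the monotone loops form an open set $\mathcal P$, and each $t_k$ is analytic on $\mathcal P\times\mathbb S$.

Lowering $\alpha$ preserves monotonicity. The straight path from $(A_c,B,K)$ to $(-I,0,0)$ keeps $A_c$ Hurwitz, and for small $\alpha$ it consists of monotone loops. Hence $\mathcal P$ is connected.

Fix $x=(1,0,\dots,0)$ and a chart at $x$. Let $D_I$ have rows $dt_j-dt_{\min I}$ for $j\in I\setminus\{\min I\}$, so that $Z_I=\ker D_I$. Condition (N1) says that $\det D_I\ne0$ when $\#I=n$. Given (N1), and by (1), condition (N2) says that
$$
\det\begin{bmatrix}H&D_I^T\\D_{I'}&0\end{bmatrix}\ne0. \tag{8}
$$
Multiply $H$ by $\det D_{\{0,\dots,n-1\}}$ to clear the denominators of the $\omega_k$. The product of all these determinants is then analytic on $\mathcal P$. If it is nonzero somewhere, its zero set is relatively closed and has measure zero. It remains to find one monotone loop for which $x$ is nondegenerate. The conditions do not depend on the chart.

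*Second: construct the example.* Take $K=0$, any $B$ and any $\alpha\in(0,1)$. Let $A=SDS^{-1}$, where
$$
D=-\operatorname{diag}(1,\lambda_1,\dots,\lambda_{n-1}),\qquad 3>\lambda_1>\dots>\lambda_{n-1}\ge2,
$$
and $S(y_0,y)=(y_0+\delta\sum_iy_i,\ y)$. Then $\Lambda(\sigma)=e^{A\sigma}$. For $\delta=0$, the numerator of $R_x$ increases and its denominator decreases to zero, both with nonzero derivative. The loop is therefore monotone for $\delta=0$, and by openness for all small $\delta$.

Use the chart that sends $z\in\mathbb R^{n-1}$ to the direction of $S(1,z)$, so that $z=0$ corresponds to $x$. Then $\tau(z)$ is the first zero in $\sigma$ of
$$
\varphi(\sigma,z)=|S(I-e^{D\sigma})(1,z)|^2-\alpha|Se^{D\sigma}(1,z)|^2.
$$
At $z=0$ this zero is $s=\ln(1+\sqrt\alpha)$, and $\partial_\sigma\varphi(s,0)>0$ is independent of $\delta$. Put $\mu_i=e^{-(\lambda_i-1)s}$. The choice of the $\lambda_i$ gives
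$$
0<\mu_1<\dots<\mu_{n-1}<1,\qquad \mu_i^2<\mu_j\ \text{ for all }i,j. \tag{9}
$$

Direct differentiation gives $\partial_{z_i}\varphi(s,0)=2\delta\sqrt\alpha\,e^{-s}(1-\mu_i)$. Hence $\partial_{z_i}\tau(0)=-\delta\beta_i$, with $\beta_i>0$ independent of $\delta$. For $\delta=0$,
$$
\varphi(\sigma,z)=\varphi(\sigma,0)+\sum_i\big[(1-e^{-\lambda_i\sigma})^2-\alpha e^{-2\lambda_i\sigma}\big]z_i^2.
$$
Each bracket is positive at $\sigma=s$, because $\lambda_i>1$. So for $\delta=0$ the Hessian of $\tau$ at $0$ is $-\operatorname{diag}(\gamma_i)$, with $\gamma_i>0$.

After $k$ events, the chart coordinates are $z_ie^{-(\lambda_i-1)t_k(z)}$, and $t_k(0)=ks$. For $\tau_k=t_{k+1}-t_k$, the chain rule gives
$$
\partial_{z_i}\tau_k(0)=-\delta\beta_i\mu_i^k,\qquad \nabla^2\tau_k(0)\big|_{\delta=0}=-\operatorname{diag}(\gamma_i\mu_i^{2k}). \tag{10}
$$

*Third: verify (N1).* Summing (10) gives $D_I=\delta\tilde D_I$. The matrix $\tilde D_I$ is independent of $\delta$, and its $(j,i)$ entry is
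$$
\frac{\beta_i}{1-\mu_i}\big(\mu_i^j-\mu_i^{\min I}\big).
$$
Let $2\le\#I=b+1\le n$, and select columns $i_1<\dots<i_b$. Consider the generalized Vandermonde determinant $\det(y^j)$, with rows $j\in I$ in increasing order and columns $y=\mu_{i_1},\dots,\mu_{i_b},1$. It is positive, since its nodes are positive and increasing [16, Ch. XIII, §8].

Subtract its first row from the others and expand along the last column. This shows that the selected minor of $\tilde D_I$ is nonzero and has sign $(-1)^b$. In particular, (N1) holds for $\delta\ne0$.

*Fourth: verify (N2).* Let $\pi(y)=\prod_i(y-\mu_i)=\sum_{k=0}^{n-1}\pi_ky^k$. By (10), the function $\sum_k\pi_k\tau_k$ has zero differential at $z=0$. Its coefficient of $t_n$ is $1$, so for $\delta\ne0$ its Hessian is $H$. As $\delta\to0$, this Hessian tends to
$$
H_0=-\operatorname{diag}\big(\gamma_i\,\pi(\mu_i^2)\big).
$$
By (9), the diagonal entries of $H_0$ are nonzero and have a common sign. For $2\le\#I=\#I'<n$,
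$$
\det\begin{bmatrix}H_0&\tilde D_I^T\\ \tilde D_{I'}&0\end{bmatrix}=\pm\det H_0\,\det\big(\tilde D_{I'}H_0^{-1}\tilde D_I^T\big).
$$
By the third step, all terms in the Cauchy–Binet expansion of the last determinant are nonzero and have the same sign. The left side is thus nonzero, and it remains nonzero with $H$ in place of $H_0$ when $\delta$ is small. Scaling the borders by $\delta\ne0$ gives (8). ∎

## References

[1] P. Tabuada, "Event-triggered real-time scheduling of stabilizing control tasks," *IEEE Trans. Automatic Control*, vol. 52, no. 9, 2007.

[2] A. Sharifi Kolarijani and M. Mazo Jr., "A formal traffic characterization of LTI event-triggered control systems," arXiv:1503.05816, 2015.

[3] C. Fiter, L. Hetel, W. Perruquetti, and J.-P. Richard, "A state dependent sampling for linear state feedback," *Automatica*, vol. 48, no. 8, 2012.

[4] G. de A. Gleizer and M. Mazo Jr., "Scalable traffic models for scheduling of linear periodic event-triggered controllers," arXiv:2003.07642, 2020.

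[5] G. de A. Gleizer and M. Mazo Jr., "Computing the average inter-sample time of event-triggered control using quantitative automata," arXiv:2109.14391, 2021.

[6] G. Delimpaltadakis, G. de A. Gleizer, I. van Straalen, and M. Mazo Jr., "ETCetera: beyond event-triggered control," arXiv:2203.01623, 2022.

[7] G. Delimpaltadakis and G. Gleizer, "An information theory of finite abstractions and their fundamental scalability limits," arXiv:2512.03977, 2025.

[8] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge University Press, 1997.

[9] L. Hörmander, "Oscillatory integrals and multipliers on $FL^p$," *Arkiv för Matematik*, vol. 11, 1973.

[10] D. H. Phong and E. M. Stein, "Hilbert integrals, singular integrals, and Radon transforms I," *Acta Mathematica*, vol. 157, 1986.

[11] T. Sauer, "Reconstruction of dynamical systems from interspike intervals," *Physical Review Letters*, vol. 72, 1994.

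[12] J. Bengtsson and W. Yi, "Timed automata: Semantics, algorithms and tools," in *Lectures on Concurrency and Petri Nets*. Springer, 2004.

[13] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Mathematical Journal*, vol. 84, 1996.

[14] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Mathematics 1834. Springer, 2004, Chs. 4–5.

[15] G. de A. Gleizer and M. Mazo Jr., "Chaos and order in event-triggered control," arXiv:2201.04462, 2022.

[16] F. R. Gantmacher, *The Theory of Matrices*, vol. 2. Chelsea, 1959.
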